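# FINITE SAMPLE BREAKDOWN POINTS OF MULTIVARIATE LOCATION AND SCATTER STATISTICS WHEN THE CONTAMINATION DEPENDS ON PART OF THE DATA

Claude

*Autonomous unpublished manuscript*

The finite sample breakdown point of affine equivariant location and scatter statistics is at most $\lfloor(n-p+1)/2\rfloor/n$, and projection based statistics attain this bound. It is asked here how many of the good data points the contamination must depend on in order to enforce the bound. If it may depend on $s$ of them, and breakdown means that the error is unbounded in probability, then for normal samples of size $n\ge p+2$ the highest breakdown point is
$$n^{-1}\min\big\{\lfloor(n-\min(s,p)+1)/2\rfloor,\ n-p-1_{\{s\ge2\}}\big\}.$$
This value is attained, at every absolutely continuous distribution, by a Stahel–Donoho type statistic which interchanges the maximum over projections with an order statistic. At the normal model, every affine equivariant statistic is matched or bettered for all $s$ simultaneously by one statistic of this type.

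Dimension-free error bounds are also given for normal samples. Suppose $m$ points are replaced, and let $g=n-2m$ and $\eta=g/n$, with $\eta$ small and $n\eta^2$ large. If the contamination is independent of the good data and $n-m\ge p+\delta n$, the minimax multiplicative error for scatter has order $\eta^{-1}\sqrt{\log(1/\eta)}$. If the contamination is unrestricted and $g\ge(1+\delta)p$, it has order $\eta^{-g/(g-p)}\sqrt{\log(1/\eta)}$. The constants depend only on $\delta>0$.

*Key words and phrases.* Breakdown, Huber contamination, minimax error, multivariate location and scatter, projection based statistics, sparse data.

## 1. Introduction and summary

For $n$ points in general position in $\mathbb R^p$, Davies (1987) showed that the replacement breakdown point of affine equivariant location and scatter statistics satisfies
$$\varepsilon^*(X;t,V)\le\lfloor(n-p+1)/2\rfloor/n.\tag{1.1}$$
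Tyler (1994) showed that the projection based statistics of Stahel (1981), Donoho (1982) and Maronna, Stahel and Yohai (1992) can be tuned to attain (1.1); see also Gather and Hilker (1997). His tool is a breakdown point for univariate statistics which is uniform over all projections, and his main concern is with sparse data. When $n=2p$ is large, the bound (1.1) is about $\frac14$, and the uniform breakdown point of the median and M.A.D. is about zero.

The contamination behind these figures is placed on a hyperplane through $p$ of the good observations, so it requires exact knowledge of them. This suggests a question. What is the highest breakdown point when the contamination may depend on only $s$ good observations, and does uniformity over projections still attain it?

Section 3 answers the question at the normal model for all $s$ and all $n\ge p+2$. Subject to enough good points being left to span the space, the $p$ in (1.1) is to be replaced by $\min(s,p)$. The uniform breakdown point, by contrast, gains at most $1/n$ over (1.1) even when $s=0$, whichever univariate scale is used. The optimal statistics form a one-parameter complete class.

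Section 4 shows that, away from the boundary of the breakdown region, the error at the normal model can be bounded independently of the dimension. It also gives the order of the minimax error near 50% contamination in the two extreme cases $s=0$ and $s=n$. The two orders have different exponents.

Some related work should be noted. For location alone, (1.1) can be exceeded [Zuo (2003)], so the upper bounds here concern scatter. Dümbgen and Tyler (2005) found that only special contaminations break down certain M-functionals, whose breakdown points lie well below (1.1). Under Huber's (1964) model, Chen, Gao and Ren (2018) obtained the minimax rate for scatter when the contamination is below $\frac15$ and $p/n$ is small. Near $\frac12$, the rate $\sqrt{\log(1/\eta)}$ is known for a normal mean with known covariance [see Chen, Sridharan and Steurer (2024) and Peng and Neykov (2026)]. Theorems 4.2 and 4.3 treat unknown covariance near $\frac12$, the first of them at contamination levels beyond (1.1).

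Contamination which does and does not depend on the sample has been separated for mean testing by Canonne et al. (2023). Blanc and Valiant (2024) showed the two to be equivalent on finite domains up to polynomial changes in sample size. Coding theory has analogues of both the gain from random errors [Bleichenbacher, Kiayias and Yung (2003)] and the partly informed adversary [Dey, Jaggi and Langberg (2019)].

Section 2 gives the definitions, and the proofs for Section 4 are in the Appendix. The statistics constructed here involve searches over exponentially many subsets, and no claim of computational efficiency is made.

## 2. Corruption and breakdown

Let $X=(x_1,\dots,x_n)$ be a random sample from an absolutely continuous distribution $P$ on $\mathbb R^p$, with $n\ge p+2$. An *$(m,s)$-corruption* $Z$ of $X$ is specified by disjoint index sets $E$ and $S$, with $|E|\le m$ and $|S|\le s$. The points $x_i$, $i\in E$, are replaced by measurable functions of $(x_i:i\in E\cup S)$. The points indexed by the complement $I$ of $E$ are called *good*, and those indexed by $I\setminus S$ are called *unseen*. Write $\bar s=\min(s,p)$.

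Randomizing the specification independently of $X$ does not alter any supremum below. In particular, Huber's model, given the number of bad points, is a case of $s=0$.

Let $\kappa(V,\Sigma)$ be the least $K$ with $K^{-1}\Sigma\preceq V\preceq K\Sigma$, and let $\|v\|_\Sigma^2=v'\Sigma^{-1}v$. The error of Borel measurable location and scatter statistics $(t,V)$ is
$$b(Z)=\max\{\|t(Z)-\theta\|_\Sigma,\ \kappa(V(Z),\Sigma)\},\tag{2.1}$$
with both terms infinite if the statistics do not exist. When $P$ is normal, $(\theta,\Sigma)$ are its parameters. Otherwise any fixed pair will do.

The statistics *resist* $(m,s)$ if $b(Z)$ is bounded in probability, uniformly over all $(m,s)$-corruptions. Define
$$\varepsilon_s(P;t,V)=\min\{m/n:\ m\ge1,\ (t,V)\text{ does not resist }(m,s)\}.\tag{2.2}$$
This is nonincreasing in $s$. Any almost sure lower bound for the breakdown point $\varepsilon^*(X;t,V)$ of Donoho and Huber (1983) is a lower bound for every $\varepsilon_s$.

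Only exact knowledge of an observation counts toward $s$. Resistance persists if the specification also depends on a fixed countably valued function of $X$, such as the whole sample rounded to ten decimals. This follows from a union bound over finitely many values carrying most of the probability.

## 3. Projection based statistics

### 3.1. Uniformity over projections

Tyler's uniform breakdown point requires a univariate scale statistic $\sigma$ to be bounded away from $0$ and $\infty$ on all projections $a'Z$ at once. Restricting the contamination does almost nothing to relax this requirement.

**THEOREM 3.1.** *Let $P$ be standard normal and $2m\ge n-p+1$.*

(a) *For every scale equivariant $\sigma$ and every $K$, some $(m,0)$-corruption gives $\sup_{\|a\|=1}|\log\sigma(a'Z)|>K$ with probability at least $\frac13$.*

(b) *Let $(t,V)$ be affine equivariant, and suppose $\det V$, set equal to zero where $V$ does not exist, is continuous on $\mathbb R^{np}$. Then $(t,V)$ does not resist $(m,0)$.*

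**PROOF.** Partition the indices into $E$, $S$, $E'$ with $|E|,|E'|\le m$ and $|S|\le p-1$. Form $Z^1$ by multiplying the points in $E'$ by $L$, and $Z^2$ by dividing the points in $E$ by $L$. Both are $(m,0)$-corruptions.

(a) Let $e_i$, $i\in S$, be auxiliary standard normal variables. Since $|S|<p$, with probability tending to 1 as $L\to\infty$ there is a unit vector $a$ with $a'x_i=e_i/L$ for $i\in S$. Choose it as a function of $(x_i,e_i:i\in S)$, taking a fixed unit vector if there is none.

Consider the vector with entries $a'x_i$ on $E$, $e_i$ on $S$ and $La'x_i$ on $E'$. It has the same law as the first coordinate projection $y$ of $Z^1$, and it equals $La'Z^2$ with probability tending to 1. Hence
$$\Pr\{\sigma(y)\ge L^{1/2}\}+\Pr\{\sigma(a'Z^2)<L^{-1/2}\}\to1.$$

(b) Suppose $(t,V)$ resists $(m,0)$. As $L\to\infty$, $Z^2$ tends to a cloud whose points in $E\cup S$ lie on a hyperplane. It therefore suffices to show that $\det V(Z^0)=0$ for each such cloud $Z^0$.

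Take the hyperplane to be the one where the first coordinate vanishes. If $\det V(Z^0)>0$, then $\det V\ge c>0$ as the points $z_i^0$, $i\in E\cup S$, move within small balls about themselves. Let $A_L$ multiply the first coordinate by $L\ge1$, and replace $x_i$, $i\in E'$, by the constants $A_Lz_i^0$. With positive probability not depending on $L$, the other $x_i$ fall in their balls, and then so do the $A_L^{-1}x_i$. On this event $\det V(Z)\ge cL^2$, a contradiction. □

### 3.2. A modification of the Stahel–Donoho statistics

Suppose $Z$ is not contained in a hyperplane. As in Stahel's (1981) subsampling scheme, let $H$ range over the sets of $p$ indices whose points span a hyperplane, and let $d_H(v)$ be the distance from $v$ to that hyperplane. Fix $0\le k\le n-p-1$, and let $\operatorname{ord}_i$ denote the $(k+1)$th smallest value over $i=1,\dots,n$. Define
$$r'(v)=\max_H\ \operatorname{ord}_i\frac{d_H(v)}{d_H(z_i)},\qquad r''(v)=\operatorname{ord}_i\ \max_{H\not\ni i}\frac{d_H(v)}{d_H(z_i)},\tag{3.1}$$
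where a ratio with zero denominator is $\infty$.

The first is an outlyingness of the usual kind. It equals $\max_Hd_H(v)/\sigma_H$, where $\sigma_H$ is the $(k+1)$th largest of the $d_H(z_i)$. In the second, each observation supplies the scale for those projections which it did not help to choose.

Put $r=\min(r',r'')$ and $w_i=w\{r(z_i)\}$. Here $w$ is positive and continuous on $[0,\infty)$, $(1+r)^2w(r)$ is bounded, and $w(\infty)=0$. Let
$$t_k=\frac{\sum w_iz_i}{\sum w_i},\qquad V_k=\frac{\sum w_i(z_i-t_k)(z_i-t_k)'}{\sum w_i}.\tag{3.2}$$
These statistics are affine equivariant and do not depend on the order of the data. Set
$$m^*(k,s)=\min\{k+1,\ n-k-\bar s,\ n-p-1_{\{s\ge2\}}\}.\tag{3.3}$$

**THEOREM 3.2.** *For every absolutely continuous $P$ and every $s$,*
$$\varepsilon_s(P;t_k,V_k)\ge m^*(k,s)/n.$$
*Also, $\varepsilon^*(X;t_k,V_k)\ge\min(k+1,n-k-p)/n$ for every $X$ in general position.*

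**PROOF.** Let $1\le m<m^*(k,s)$, and let $D$ be the diameter of $X$. It suffices to find a $K$, bounded in probability uniformly over the corruptions, such that
$$r(x_i)\le K\quad(i\in I),\qquad\|z_l\|\le K\{1+r(z_l)\}\quad(l\in E).\tag{3.4}$$
Indeed, the weights of the good points are then bounded below, and all $w_i$ and $w_i\|z_i\|^2$ are bounded above. This bounds $t_k$ and $V_k$. Since $|I|\ge p+1$, the good points alone keep $V_k$ away from singularity.

*The first inequality.* Either $m+k+p<n$ or $m+k+s<n$. In the former case, at least $p+1$ good points lie within $\sigma_H$ of any hyperplane $H$. So $2\sigma_H$ is at least the smallest width $w_0>0$ of a simplex with vertices in $X$. Also $d_H(x_i)\le\sigma_H+D$, and therefore $r'(x_i)\le1+2D/w_0$.

In the latter case there are at least $k+1$ unseen points. If $x_j$ is unseen and $j\notin H$, then the hyperplane is independent of $x_j$. By absolute continuity, the $P$-measure of a slab tends to zero with its width, uniformly over all slabs. Hence the maximum $M$ of $1/d_H(x_j)$ over these finitely many pairs $(j,H)$ is uniformly bounded in probability. Finally, $r''(x_i)\le1+DM$.

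*The second inequality.* There is a $c=c(X)>0$ such that, for every simplex with vertices in $X$ and every $v$, some facet hyperplane is at distance at least $c\|v\|$ from $v$. For $H\subset I$ one has $\sigma_H\le D$, because $m\le k$. Thus $r'(v)\ge c\|v\|/D$.

Again because $m\le k$, for each $v$ there is a good index $i$ with
$$r''(v)\ge\max_{H\not\ni i}d_H(v)/d_H(x_i).$$
If $|I|\ge p+2$, a simplex indexed by $I\setminus\{i\}$ gives $r''(v)\ge c\|v\|/D$.

There remains the case $|I|=p+1$, in which $s\le1$. One may assume $S=\{j\}$. Taking $H=I\setminus\{i\}$ gives $r''(v)\ge|\lambda_i(v)|$, where $\lambda_i$ is the $i$th barycentric coordinate for the good simplex. Write $z_l=x_j+\rho u$ with $\rho\ge0$ and $\|u\|=1$. Then
$$|\lambda_i(z_l)|\ge\rho\,|\Delta_i(u)/\Delta|-1,$$
where $\Delta$ is the determinant with columns $(1,x_h')'$, $h\in I$, and $\Delta_i(u)$ has column $i$ replaced by $(0,u')'$.

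For fixed $x_j$ and $u$, $\Delta_i(u)$ is a polynomial in the unseen points which is not identically zero. By compactness of the sphere,
$$\sup_u\Pr\{|\Delta_i(u)|\le v\mid x_j\}\to0\quad\text{as }v\to0.$$
The pair $(x_j,u)$ is independent of the unseen points, so $1/|\Delta_i(u)|$ is uniformly bounded in probability. This proves (3.4).

If $1\le m<\min(k+1,n-k-p)$, then $|I|\ge p+2$ and all the bounds needed depend on $X$ alone. This gives the last assertion. □

### 3.3. Optimality

For arbitrary statistics, not necessarily equivariant and possibly randomized, let $R_{m,s}(K)$ be the supremum of $\Pr\{b(Z)>K\}$ over all nonsingular normal laws and all $(m,s)$-corruptions. Affine equivariant statistics resist $(m,s)$ at a normal law exactly when $R_{m,s}(K)\to0$ as $K\to\infty$.

**LEMMA 3.1.** (a) *If $m+m'+\bar s\ge n$, then $R_{m,s}(K)$ and $R_{m',0}(K)$ do not both tend to zero.*

(b) *If $2m+\bar s\ge n$ or $m+p\ge n$, then $R_{m,s}(K)\ge\frac12$ for all $K$.*

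**PROOF.** Partition the indices into $E$, $S$, $E'$, of sizes at most $m$, $\bar s$, $m'$. Let $(e_i,u_i)\in\mathbb R\times\mathbb R^{p-1}$ be independent standard normal vectors, and put $\tilde u_i=(1,u_i')'$. Let $P_{\beta,\sigma}$ be the law of $(\beta'\tilde u_i+\sigma e_i,u_i)$. Its covariance matrix has determinant $\sigma^2$.

Since $|S|\le p$, the equations $\gamma'\tilde u_i=e_i$, $i\in S$, almost surely have a solution. Let $\gamma$ be the one of least norm. For $L>1$, let $Z(\beta)$ consist of the points $(\xi_i,u_i)$, where
$$\xi_i=\begin{cases}\beta'\tilde u_i+e_i,&i\in E\cup S,\\ \beta'\tilde u_i+Le_i-(L-1)\gamma'\tilde u_i,&i\in E'.\end{cases}\tag{3.5}$$
For fixed $\beta$, this is an $(m',s)$-corruption of a sample from $P_{\beta,1}$. In $Z(\beta+(L-1)\gamma)$ one has $\xi_i=\beta'\tilde u_i+Le_i$ on $S\cup E'$, so that cloud is an $(m,s)$-corruption of a sample from $P_{\beta,L}$.

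Now draw $\beta$ independently from $N(0,\tau^2I)$. For $\tau$ large enough, the laws of the two clouds are within $1/L$ in total variation. If $L>K^p$, then $b\le K$ implies $\det V>L$ under $P_{\beta,L}$, and $\det V<L$ under $P_{\beta,1}$. Therefore
$$\Pr\{\det V(Z(\beta))>L\}\ge1-R_{m,s}(K)-1/L.\tag{3.6}$$
When $m'=m$ the left side is at most $R_{m,s}(K)$, which gives the first case of (b). For the second case take $|S|=p$, and replace all other points of both clouds by zero.

For (a), delete the last term in (3.5). The result is an $(m',0)$-corruption of a sample from $P_{\beta,1}$. Given all the other variables, the deleted term shifts the standard normal vector $(e_i:i\in E')$ by a length of at most
$$\Gamma=\Big\{\sum_{i\in E'}(\gamma'\tilde u_i)^2\Big\}^{1/2},$$
whose law does not depend on $L$ or $\tau$. The likelihood ratio for this shift has second moment at most $\exp(\Gamma^2)$. By the Cauchy–Schwarz inequality, the left side of (3.6) is at most
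$$\Pr(\Gamma>d)+e^{d^2/2}R_{m',0}(K)^{1/2}$$
for every $d$. Let $L$, then $K$, then $d$ tend to infinity. □

**THEOREM 3.3.** *Let $P$ be normal. For any affine equivariant $(t,V)$ there is a $k$, $0\le k\le n-p-1$, such that*
$$\varepsilon_s(P;t,V)\le m^*(k,s)/n\le\varepsilon_s(P;t_k,V_k)\quad\text{for all }s.$$

**PROOF.** Take $k=n\varepsilon_0(P;t,V)-1$. By Lemma 3.1(b), $k\le n-p-1$. By monotonicity $n\varepsilon_s\le k+1$, which settles the case $k=0$. If $k\ge1$, Lemma 3.1(a) with $m'=k$ gives $n\varepsilon_s\le n-k-\bar s$. It remains to show that $(n-p-1,2)$ is not resisted.

For affinely independent $v_1,\dots,v_{p+1}$, consider the cloud
$$\big(v_1,\dots,v_{p+1},\ v_1+L(v_2-v_1),\ v_1,\dots,v_1\big).$$
By equivariance, $\det V$ equals $c_L$ times the squared volume of the simplex of the $v_i$, with $c_L$ not depending on them. The choice $v_i=x_i$ is an $(n-p-1,2)$-corruption, so resistance forces $c_L$ to be bounded.

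Now change $v_2$ to $x_1+(x_{p+2}-x_1)/L$. The cloud is again an $(n-p-1,2)$-corruption, with $S=\{1,p+2\}$. The volume is of order $1/L$, so $\det V\to0$. □

**COROLLARY 3.1.** *At a normal distribution, the maximum of $n\varepsilon_s$ over affine equivariant statistics is*
$$\min\big\{\lfloor(n-\bar s+1)/2\rfloor,\ n-p-1_{\{s\ge2\}}\big\}.$$
*It is attained by (3.2) with $k+1$ equal to this number.*

For data in general position, Tyler [(1994), Theorem 4.1] found the uniform breakdown point of M-estimates with sill $a_\rho$ to be, up to rounding, $\min(1/a_\rho,\ 1-1/a_\rho-p/n)$. The first two terms of (3.3) have the same form, with $k/n$ for $1/a_\rho$ and $\bar s$ for $p$. In this sense every affine equivariant statistic has a sill.

It follows that any gain over (1.1) for small $s$ is paid for at large $s$. If $n\ge2p$, the choice $k+1=\lceil n/2\rceil$ gives $\varepsilon_0=\lceil n/2\rceil/n$, the breakdown point of the univariate median. The best classical breakdown point compatible with this is $\lfloor(n-2p+2)/2\rfloor/n$, and (3.2) attains it. This is exactly Donoho's value for the unmodified M.A.D.

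## 4. Sparse normal samples

The bounds in the proof of Theorem 3.2 grow rapidly with $n$ and $p$. This section gives bounds which do not. Throughout, $P=N(\theta,\Sigma)$ with $\Sigma$ nonsingular, $0<\delta<1$ is fixed, and $C$ and $c$ are positive constants depending only on $\delta$. Upper bounds hold for all $(\theta,\Sigma)$ and all corruptions of the stated type. The statistics in Theorems 4.1 and 4.2(a) may use a random split of the sample, and are affine equivariant for each split. Lower bounds apply to all statistics.

**THEOREM 4.1.** *Suppose $2m+\bar s\le(1-\delta)n$ and $m+p\le(1-\delta)n$. Then there are affine equivariant statistics which, under $(m,s)$-corruption, satisfy $b(Z)\le C$ with probability at least $1-Ce^{-cn}$.*

By Lemma 3.1(b), neither condition can be relaxed to $\delta=0$. For a fixed contamination fraction $\varepsilon<\frac12$, the critical sample size for estimating $\Sigma$ within a constant factor is thus asymptotic to $p/(1-\varepsilon)$ when $s=0$, and to $p/(1-2\varepsilon)$ when $s\ge p$.

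The next two theorems describe the error as the contamination approaches one half. For $m<n/2$ put
$$g=n-2m,\qquad\eta=g/n,\qquad\lambda=\{\log(e/\eta)\}^{1/2}.$$

**THEOREM 4.2.** *Consider $(m,0)$-corruption.*

(a) *There are affine equivariant statistics, not depending on $m$, such that whenever $m<n/2$ and $m+p\le(1-\delta)n$,*
$$\kappa(V,\Sigma)\le C\lambda\eta^{-1}\quad\text{and}\quad\|t-\theta\|_\Sigma\le C\lambda$$
*with probability at least $1-Ce^{-cn\eta^2}$.*

(b) *Let $2n^{-1/2}\le\eta\le c$. For any statistics, each of the events $\kappa(V,\Sigma)\ge c\lambda\eta^{-1}$ and $\|t-\theta\|_\Sigma\ge c\lambda$ has probability at least $\frac14$ for some normal law and some corruption.*

**THEOREM 4.3.** *Consider $(m,n)$-corruption, and suppose $g\ge(1+\delta)p$.*

(a) *There are affine equivariant statistics such that*
$$\kappa(V,\Sigma)\le C\lambda\eta^{-g/(g-p)}\quad\text{and}\quad\|t-\theta\|_\Sigma\le C\lambda$$
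*with probability at least $1-6e^{-g}$. This holds even if $E$ depends on $X$.*

(b) *Let $2n^{-1/2}\le\eta\le c$. For any statistics, the event $\kappa(V,\Sigma)\ge c\lambda\eta^{-g/(g-p)}$ has probability at least $\frac18$ for some normal law and some corruption.*

The order in Theorem 4.2 is the one that applies to an infinite univariate sample. Provided $n\eta^2$ is large, it is reached with little more than $2p$ observations. Under the conditions of Theorem 4.3, the same order is reached only when $n$ is at least of order $p\eta^{-1}\log(1/\eta)$. For example, when the good points outnumber the bad ones by $2p$, dependence on the data changes the minimax error from $\lambda/\eta$ to $\lambda/\eta^2$. The order in $\eta$ for intermediate $s$ is not determined here.

## APPENDIX

In proving the upper bounds, take $\theta=0$, $\Sigma=I$ and, by enlarging $E$, $|E|=m$. For an affine function $f(z)=a_0+a'z$, let $q(f)=Ef(x)^2=a_0^2+\|a\|^2$. For an index set $A$ with sample mean $t_A$ and covariance matrix $V_A$ (divisor $|A|$), let
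$$q_A(f)=\operatorname{ave}_{i\in A}f(z_i)^2=f(t_A)^2+a'V_Aa.$$
Write $q_1\sim_Kq_2$ if $K^{-1}q_2\le q_1\le Kq_2$. Minimizing over $a_0$, and then taking $f(z)=a'(z-t_B)$, shows that
$$q_A\le Kq_B\quad\text{implies}\quad V_A\preceq KV_B\ \text{ and }\ \|t_A-t_B\|_{V_B}^2\le K.\tag{A.1}$$
The same holds with $q$ on either side.

For two pairs $(t_1,V_1)$ and $(t_2,V_2)$, put $\Lambda=\kappa(V_1,V_2)$ and $D=\|t_1-t_2\|_{V_1+V_2}$. Define their *midpoint* by
$$t=t_1+V_1(V_1+V_2)^{-1}(t_2-t_1),\qquad V=V_1^{1/2}\big(V_1^{-1/2}V_2V_1^{-1/2}\big)^{1/2}V_1^{1/2}.$$
It is affine equivariant, and simultaneous diagonalization gives
$$\kappa(V,V_j)=\Lambda^{1/2},\qquad\|t-t_j\|_{V_j}\le D,\qquad j=1,2.\tag{A.2}$$

Ties below are broken by a fixed ordering of index sets, or lexicographically by the values of the competing normalized affine functions at the points defining them. This preserves equivariance.

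**LEMMA A.1.** (a) *If $q(f)=1$, then $\Pr\{|f(x)|\le v\}\le Cv$ for all $v>0$.*

(b) *Let $(1+\delta/2)p\le j\le n$. With probability at least $1-2e^{-j}$, every set $A$ of $j$ points of the uncorrupted sample satisfies*
$$q_A\le25\log(en/j)\,q,\qquad V_A\succeq c\,(j/n)^{2j/(j-p)}I.$$
*If $j\ge\delta n/2$, these inequalities imply $q_A\sim_Cq$.*

**PROOF.** (a) Either $\|a\|^2\ge\frac12$ or $a_0^2\ge\frac12$. In both cases the density of $f(x)$ on $[-\frac14,\frac14]$ is bounded by an absolute constant.

(b) A $j\times p$ standard normal matrix has norm at most $\sqrt j+\sqrt p+u$, except with probability $e^{-u^2/2}$. Adjoining a column of ones adds at most $\sqrt j$. Take $u^2=4j\log(en/j)$ and sum over the at most $(en/j)^j$ sets. This gives the first inequality.

The smallest singular value of an $N\times p$ standard normal matrix, $N\ge p$, is below $v$ with probability at most $\{ev\sqrt N/(N-p+1)\}^{N-p+1}$. For $p\ge2$ see Halko, Martinsson and Tropp [(2011), Proposition A.3]; for $p=1$ it follows from the Chernoff bound for a chi-square variable. Since $jV_A$ is Wishart with $j-1$ degrees of freedom,
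$$\Pr\{\lambda_{\min}(V_A)\le\tau^2\}\le\{ej\tau/(j-p)\}^{j-p}.$$
Take $\tau=\{(j-p)/(ej)\}\{j/(e^2n)\}^{j/(j-p)}$, sum over the sets, and note that $j/(j-p)\le C$.

The last assertion follows from $a_0^2\le2f(t_A)^2+2\|t_A\|^2\|a\|^2$ and (A.1). □

**PROOF OF THEOREM 4.3(a).** The construction uses subsets with stable moments, as in the resilience method of Steinhardt, Charikar and Valiant (2018). Let $g_1=\max(g,\lceil n/6\rceil)$. Call a set $A$ of $n-m$ indices *regular* if $V_A$ is nonsingular and every $G\subset A$ of size $j\in\{g,g_1\}$ satisfies
$$q_G\le C_1\log(en/j)\,q_A,\qquad V_G\succeq C_1^{-1}(j/n)^{2j/(j-p)}V_A.$$
Apply Lemma A.1(b) with $j=g$, $g_1$ and $n-m$. For suitable $C_1$, with probability at least $1-6e^{-g}$ the good set $I$ is regular and $q_I\sim_Cq$, whatever $E$ may be.

If two regular sets share $j\in\{g,g_1\}$ indices, then (A.1) shows that their means and covariance matrices satisfy
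$$\Lambda\le C_1^2\log(en/j)\,(n/j)^{2j/(j-p)},\qquad D^2\le2C_1\log(en/j).\tag{A.3}$$
Any two regular sets share $g$ indices. Among any three, two share $g_1$ indices, because the three pairwise intersections have total size at least $3(n-m)-n>n/2$.

Choose a maximal family of regular sets no two of which share $g_1$ indices. It has one or two members, and one of them shares $g_1$ indices with $I$. By (A.3) with $j=g_1$, that member has error at most $C$. Report the mean and covariance matrix of the only member, or the midpoint of the two. The result follows from (A.2) and (A.3) with $j=g$. □

**PROOF OF THEOREM 4.1.** If $s\ge p$, then $g\ge p+\delta n$ and Theorem 4.3(a) applies. Suppose therefore that $2m+s\le(1-\delta)n$.

Let $\alpha=\delta/8$ and $N=\alpha n$. Assign the indices independently to sets $W$, $W'$ and $T$, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. Call $A\subset T$ a *candidate* if $V_A$ is nonsingular. For each ordered pair of candidates choose an $f$ maximizing $q_A(f)$ subject to $q_B(f)=1$. Let $\mathcal F$ be the set of these functions, so that $|\mathcal F|\le4^n$. By construction,
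$$K^{-1}\le q_A(f)/q_B(f)\le K\ \text{ for all }f\in\mathcal F\quad\text{implies}\quad q_A\sim_Kq_B.\tag{A.4}$$

For a suitable $K_0=K_0(\delta)$, the following hold with probability at least $1-Ce^{-cn}$.

1. In each of $W$ and $W'$, the numbers of bad points, of unseen points and of all points are within $\delta N/20$ of their expectations.
2. The set $A_0=T\cap I$ satisfies $q_{A_0}\sim_{K_0}q$.
3. For each $f\in\mathcal F$, at most $\delta N/50$ good points have $f(x_i)^2>K_0q(f)$, and at most $\delta N/50$ unseen points in $W$ have $f(x_i)^2<q(f)/K_0$.

Statement 1 is Hoeffding's inequality. It gives $|A_0|\ge p+\delta n/2$, so statement 2 follows from Lemma A.1(b). The first half of statement 3 follows from that lemma with $j=n$. For the second half, note that given the split, $\mathcal F$ is independent of the unseen points in $W$. By Lemma A.1(a), the probability of failure is at most $4^n2^n(CK_0^{-1/2})^{\delta N/50}$, which is below $e^{-n}$ for large $K_0$. Of the two hypotheses, statements 1–3 use only $m+p\le(1-\delta)n$.

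Let $Q(f)$ be the $\lceil\alpha m+\delta N/2\rceil$th largest of the $f(z_i)^2$, $i\in W$. There are at least $m+\delta n$ unseen points in all, so statements 1 and 3 give $K_0^{-1}\le Q(f)/q(f)\le K_0$ on $\mathcal F$. Report $(t_A,V_A)$ for a candidate minimizing
$$\max_{f\in\mathcal F}\big|\log\{Q(f)/q_A(f)\}\big|.$$
This is the Maronna–Yohai criterion, restricted to pairwise discriminating directions in the manner of Yatracos (1985). Its value at $A_0$ is at most $2\log K_0$. By (A.4), the minimizer satisfies $q_A\sim_{K_0^4}q_{A_0}$, and (A.1) completes the proof. □

**PROOF OF THEOREM 4.2.** (a) Use the same split and candidates, and statements 1–3. All good points are now unseen.

*Reduction to two candidates.* Say that $A$ *survives* if there is a $J\subset W$ with $|J|\ge0.45N$ such that, for each $f\in\mathcal F$,
$$K_0^{-2}\le f(z_i)^2/q_A(f)\le K_0^2$$
for all but at most $0.04N$ indices $i\in J$. Then $A_0$ survives, with $J=W\cap I$.

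Since $|W|\le1.05N$, among any three survivors there are two, say $A$ and $B$, whose sets $J$ share at least $0.1N$ indices. For each $f$, some shared index satisfies the inequalities for both. Hence $q_A\sim_{K_0^4}q_B$ by (A.4).

A maximal family of survivors no two of which are so related therefore has at most two members. One of them satisfies $q_A\sim_Kq$ with $K=K_0^5$. If there is only one member, report it. Otherwise label the members 1 and 2, and let
$$\omega=\min\big[K\{\log(e\Lambda)/\Lambda\}^{1/2},\ 2e^{-D^2/(8K)}\big].$$

*A separating set.* There is a set $\mathcal R$, determined by the two members, such that $P(\mathcal R^c)\le\omega$ if $q\sim_Kq_1$, and $P(\mathcal R)\le\omega$ if $q\sim_Kq_2$. To see this, note that $q(f)\le K$ implies $f(x)^2\le K(1+\xi^2)$ with $\xi$ standard normal, so that
$$\Pr\{|f(x)|\ge u\}\le\exp\{(1-u^2/K)/2\}.\tag{A.5}$$

For the first term of $\omega$, suppose by symmetry that $a'V_1a=1$ and $a'V_2a=\Lambda$. Take the slab $|a'(z-t_1)|^2\le K\log(e\Lambda)$. If $q\sim_Kq_1$, use (A.5). If $q\sim_Kq_2$, then $a'x$ has variance at least $\Lambda/K$, and bounding its density gives the claim.

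For the second term, let $a=(V_1+V_2)^{-1}(t_1-t_2)/D$, so that $a'(t_1-t_2)=D$ and $a'V_ja\le1$. Take the halfspace $a'(z-t_2)\ge D/2$ and use (A.5) in both cases. If $D=0$, any set will do.

*The decision.* Let $NU$ be the number of points of $W'$ in $\mathcal R$ minus the number outside it. Report member 1 if $U>4\omega$, member 2 if $U<-4\omega$, and the midpoint otherwise.

Suppose $q\sim_Kq_1$; the other case is symmetric. Given the split, the good points of $W'$ are independent of $\mathcal R$. By Hoeffding's inequality, except with probability $Ce^{-cn\eta^2}$, the good points in $W'$ outnumber the bad ones by at least $\eta N/2$, and at most $2N\omega+\eta N/8$ of them lie outside $\mathcal R$. Then
$$U\ge\eta/4-4\omega,$$
so member 2 is not reported. If the midpoint is reported, then $\omega\ge\eta/32$. This gives $\Lambda\le C\lambda^2/\eta^2$ and $D\le C\lambda$, and (A.2) applies.

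(b) This is the two-point argument of Huber (1964); see also Chen, Gao and Ren (2018). Let $\phi_1$ and $\phi_2$ be normal densities with overlap $\omega=\int\min(\phi_1,\phi_2)\ge4\eta$. The density $\max(\phi_1,\phi_2)/(2-\omega)$ is a contamination of each of them, with contamination probability $(1-\omega)/(2-\omega)\le\frac12-\eta$. In either representation, a sample from it has at most $m$ bad points except with probability $e^{-n\eta^2/2}<\frac14$.

For scatter, let the laws be centered, with covariance matrices $I$ and $\operatorname{diag}(L^2,1,\dots,1)$. The first density is the larger wherever the first coordinate is at most $(2\log L)^{1/2}$ in modulus. Hence $\omega\ge0.4(2\log L)^{1/2}/L$, which is at least $4\eta$ for $L=\lambda/(10\eta)$ and small $\eta$. Every $V$ has $\kappa\ge L$ for one of the two laws, and so for one of them this event has probability at least $\frac12$ under the common density.

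For location, use covariance matrix $I$ and means $\pm(\lambda,0,\dots,0)'$. The overlap is $2\Phi(-\lambda)$, which is at least $4\eta$ for small $\eta$. □

**PROOF OF THEOREM 4.3(b).** A second moment bound is amplified by concentration, a device due to Frieze (1990). Put
$$\ell=\log(1/\eta),\quad h=n-m,\quad j=g+\lceil g/\ell\rceil,\quad\zeta=j/h,\quad\pi_0=(2\zeta)^{j/(j-p+2)}.$$
The hypotheses give $g\ge1/\eta$ and, for small $\eta$, $j\le2g$ and $\eta\le\zeta\le4\eta$. The exponent in $\pi_0$ differs from $g/(g-p)$ by at most $C/\ell$. Hence $\pi_0$ is within constant factors of $\eta^{g/(g-p)}$. If $\pi_0>\zeta$, the assertion follows from Theorem 4.2(b). Assume then that $\pi_0\le\zeta$, which forces $p\ge3$.

Let $P_0=N(0,I)$, and define $v$ by $2\Phi(v)-1=\pi_0$, so that $v\le2\pi_0$. Put $L=\ell^{1/2}/v$, which is at least $c\lambda\eta^{-g/(g-p)}$. For a unit vector $a$, let $\nu_a$ be $P_0$ conditioned on $|a'x|\le v$. Let $P_a$ be the centered normal law with variance $L^{-2}$ along $a$ and variance 1 orthogonally to it. Comparing densities on the slab gives
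$$P_a\ge\pi_0Le^{-\ell/2}\nu_a\ge\eta^{1/2}\nu_a.\tag{A.6}$$

*A planted law.* Define a law $\Pi$ for $h$ points as follows. Choose $a$ uniformly on the sphere and a set $G$ of $j$ indices uniformly. Draw the points in $G$ from $\nu_a$ and the others from $P_0$. With $(\tilde a,\tilde G)$ an independent copy,
$$M:=\int\Big(\frac{d\Pi}{dP_0^h}\Big)^2dP_0^h=E\chi^{|G\cap\tilde G|},\qquad\chi=\pi_0^{-2}P_0\{|a'x|\le v,\ |\tilde a'x|\le v\}.$$
Conditioning on $a'x$ shows that $\chi\le Y:=\min(1/\pi_0,1/\sin\varphi)$, where $\varphi$ is the angle between $a$ and $\tilde a$. Since $\sin^2\varphi$ has the $\operatorname{Beta}((p-1)/2,\frac12)$ law, $\Pr(Y>y)\le y^{-(p-1)}$. Thus $EY^{p-2}\le p$.

Any $i$ given indices lie in $\tilde G$ with probability at most $\zeta^i$. Expanding in powers of $Y-1$ therefore gives $M\le E(1+\zeta Y)^j$. The logarithm of $(1+\zeta y)^jy^{-(p-2)}$ is convex in $\log y$. The function is at most $e^{\zeta j}$ at $y=1$, and at most $(2\zeta/\pi_0)^j\pi_0^{p-2}=1$ at $y=1/\pi_0$. Hence
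$$M\le pe^{\zeta j}\le ge^{8\eta g}.\tag{A.7}$$

*Consequences of a small error.* Suppose that $\Pr\{\kappa(V,\Sigma)\ge L\}<\frac18$ for all normal laws and all corruptions. Let $\psi(Z)$ be the probability that $\lambda_{\min}(V)<1/L$ when $Z$ is presented in random order. This event is necessary for $\kappa<L$ under $P_a$, and it excludes $\kappa<L$ under $P_0$.

Let $\mathcal B$ be the set of $h$-point clouds all of whose extensions by $m$ points have $\psi\ge\frac12$. Then $P_a^h(\mathcal B)\ge\frac34$ for each $a$, since off $\mathcal B$ the corruption can choose an extension with $\psi<\frac12$. [The complement of $\mathcal B$ is analytic, and such choices can be made measurable almost surely by the Jankov–von Neumann theorem; see Kechris (1995).] Take a compact $\mathcal B_0\subset\mathcal B$ whose probability, averaged over $a$, is at least $\frac58$. Define
$$F(x_1,\dots,x_h)=\max_{(y_1,\dots,y_h)\in\mathcal B_0}\#\{i:x_i=y_i\}.$$

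By (A.6), a sample of size $h$ from $P_a$ can be generated so that a $\operatorname{Binomial}(h,\eta^{1/2})$ number of its points are drawn from $\nu_a$. For small $\eta$, this number is at least $j$ with probability at least $\frac78$. Given that event, keep $j$ of these points at random and redraw all the others from $P_0$. With $a$ uniform, the result has law $\Pi$. Therefore $\Pi(F\ge j)\ge\frac12$, and by the Cauchy–Schwarz inequality,
$$P_0^h(F\ge j)\ge1/(4M).$$

*Amplification.* Changing one point changes $F$ by at most 1. Also, whenever $F\ge i$, there are $i$ points whose values guarantee $F\ge i$. For such a function of independent variables, Talagrand's inequality states that
$$\Pr(F\le j-u\sqrt j)\,\Pr(F\ge j)\le e^{-u^2/4},\qquad u>0;$$
see Alon and Spencer [(2008), Theorem 7.7.1]. Together with (A.7), this gives
$$P_0^h(F\le g)\le4g\exp\{8\eta g-g/(8\ell^2)\}.$$
Since $g\ge1/\eta$, the right side is below $\frac12$ for small $\eta$.

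When $F\ge g$, adding $h-g=m$ suitable points to the sample produces a cloud which is also an extension of a member of $\mathcal B_0$. This cloud has $\psi\ge\frac12$. Under $P_0$, the corruption so defined gives $\kappa(V,I)\ge L$ with probability at least $\frac14$, a contradiction. □
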